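# Optimal Convergence Exponents for Analytic Integrands with a Point Singularity at an Unknown Location

Claude

*Autonomous unpublished manuscript*

**Summary.** Owen (2006) showed that randomized quasi-Monte Carlo integrates a function on $[0,1]^d$ with a singularity no worse than $\|x-z\|^{-A}$, $0<A<d$, at the rate $n^{-\alpha+\epsilon}$, where $\alpha=1-A/d$, without being told $z$. This article determines how far that exponent can be improved, in the worst case, by methods using $n$ exact function values. We strengthen the growth conditions to analytic ones, with radius $\rho\|x-z\|$ at $x$ for some $0<\rho<1$, and we keep $z$ a fixed distance from the boundary. Even then, no deterministic method and no nonadaptive randomized method has an exponent above $\alpha$. For methods that are both adaptive and randomized, the best exponent is exactly $\alpha\max(1+\tau,d\tau)$, where $\tau=(2/\pi)\arcsin\rho$. The upper and lower bounds agree up to constants, apart from a logarithmic gap in the last result when $(d-1)\tau=1$.

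## 1 Introduction

We wish to estimate

$$I(f)=\int_{[0,1]^d}f(x)\,dx$$

from $n$ values of $f$, when $f$ may be unbounded near an interior point $z$ that we do not know. Suppose that $0<A<d$ and that

$$|\partial^u f(x)|\le B\|x-z\|^{-A-|u|},\qquad u\subseteq\{1,\dots,d\}, \tag{1}$$

where $\partial^u$ differentiates once in each variable listed in $u$. Owen (2006) proved that a randomized quasi-Monte Carlo (RQMC) estimate $\hat I$ then satisfies

$$E|\hat I-I|=O(n^{-\alpha+\epsilon}),\qquad \alpha=1-A/d, \tag{2}$$

for every $\epsilon>0$.

It is easy to see that $\alpha$ cannot be increased uniformly under (1), because (1) allows a tall smooth bump that vanishes outside a tiny ball. That argument says little about the singularities that motivate the problem. Functions like $\|x-z\|^{-A}$ are analytic away from $z$, and so they leave traces of the singularity throughout the cube. If $z$ is known, they can be integrated with an error that is exponentially small in a power of $n$. One might hope to find $z$ from those traces and recover such a rate.

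We therefore impose the analytic form of (1),

$$|\partial_v^k f(x)|\le B\,k!\,\rho^{-k}\|x-z\|^{-A-k},\qquad k=0,1,2,\dots, \tag{3}$$

where $\partial_v$ is the derivative along any unit vector $v$ and $0<\rho<1$. Put

$$\tau=\frac2\pi\arcsin\rho,\qquad \beta=\alpha\max(1+\tau,\ d\tau). \tag{4}$$

Consider the worst expected error over integrands satisfying (3) with $B=1$, for $z$ at least a fixed distance from the boundary. We show that its smallest attainable order, from $n$ exact function values, is as follows.

| | Nonadaptive | Adaptive |
|---|---|---|
| Deterministic | $n^{-\alpha}$ | $n^{-\alpha}$ |
| Randomized | $n^{-\alpha}$ | $n^{-\beta}$ |

When $(d-1)\tau=1$, our lower bound for the last entry is only $(n\log n)^{-\beta}$.

Thus Owen's exponent is optimal even for these analytic integrands, unless adaptation and randomization are used together. Their combination multiplies the exponent by $1+\tau$ in low dimensions and by $d\tau$ in high dimensions. No method achieves more than a polynomial rate. The main work is the lower bound for adaptive randomized methods.

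Section 2 describes related work and the tools that we borrow. Section 3 explains informally where the two terms in $\beta$ come from. Section 4 fixes notation, Section 5 has the theorems and proofs, and Section 6 comments on their scope.

## 2 Literature

The closest earlier result is (2). Basu & Owen (2018) take up singularities along a diagonal of the square, and Liu (2024) gives a spectral analysis of RQMC for singularities on the boundary. Those papers analyze particular rules, whereas our lower bounds concern all methods of a given type.

Conditions like (3) are familiar from the regularity theory of elliptic equations (Babuška & Guo 1988). When the singular point is known, graded composite rules converge exponentially in a power of $n$ (Schwab 1994). Petras (2002) handles piecewise analytic functions of one variable by using bounds for the integrand over complex regions. That is more information than point values provide.

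Adaptation to unknown singular points has been studied on an interval. Wasilkowski & Gao (1992) locate them under a Wiener-like prior. Plaskota & Wasilkowski (2005) consider functions whose derivatives are uniformly bounded on both sides of one unknown point. There a deterministic adaptive rule recovers the worst case rate for smooth functions. Under (3), by contrast, deterministic adaptation does not change the rate.

Heinrich (2024) shows that adaptation can help randomized mean computation in mixed norm spaces. Krieg, Novak & Ullrich (2024) bound the joint gain from adaptation and randomization for convex classes with general linear measurements. Our class is a union over $z$ and is not convex. We know of no earlier determination of its minimal errors.

Several ingredients below are standard. Lower bounds through random integrands go back to Bakhvalov (1959), and we use the two-point argument of Le Cam (1973). Forcing a holomorphic function to vanish by a singular weight in Hörmander's $L^2$ estimate is the technique of Bombieri (1970). Lemma 5 is a known form of propagation of smallness (Vessella 1999), which we prove for convenience. Our basic quadrature rule is of the kind introduced by Haber (1969). Our test along random lines adapts the idea of low degree testing (Rubinfeld & Sudan 1996), and its analysis resembles Hartogs's argument for separately analytic functions.

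## 3 Hiding and Finding a Singularity

This section is only a guide, and the proofs do not rely on it.

Along a ray from $z$, condition (3) continues $f$ into a complex sector of half-angle $\arcsin\rho$. Write $\kappa=1/\tau$. The most rapid decay that such a sector permits is that of the spike

$$b_{z,r}(x)=\|x-z\|^{-A}\exp\bigl(-(\|x-z\|/r)^{\kappa}\bigr). \tag{5}$$

Its integral is of order $r^{d-A}$. At distance $s\gg r$ it leaves a trace of roughly $\exp(-(s/r)^\kappa)$. On its own the spike is easy to find, so we add a random analytic background. A method can see the trace only where it can predict the background to better accuracy than that.

There are two natural ways to spend $n$ function values. A grid predicts the background everywhere to within $\exp(-cn^{1/d})$, and $n$ further random points come within $s\approx n^{-1/d}$ of $z$. This reveals spikes down to $r\approx n^{-(1+\tau)/d}$. Alternatively, one can put all of the points on a single random line. Then $s\approx1$, but the background on that line is predicted to within $\exp(-cn)$. This reveals spikes down to $r\approx n^{-\tau}$.

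The smaller of these two widths gives $r^{d-A}\approx n^{-\beta}$. For the lower bound we must show that no other arrangement of points does better, including points on curves, on surfaces, or in tight clusters. For the upper bound we must show that the two designs work for every integrand in the class.

## 4 Notation

Fix $d\ge1$, $0<A<d$, $0<\rho<1$ and $0<\delta<1/2$. Let $Z=[\delta,1-\delta]^d$, $\theta=\arcsin\rho$ and $\kappa=1/\tau=\pi/(2\theta)>1$. Positive constants $c$ and $C$ may depend on $d,A,\rho,\delta$ and may change from line to line.

The components of $w\in\mathbb C^d$ are $w^{(1)},\dots,w^{(d)}$, and $\|w\|$ is the Euclidean norm. For $S\subseteq\mathbb R^d$, the set of points of $\mathbb C^d$ at distance less than $a$ from $S$ is $\mathcal N(S,a)$. Multi-indices are written $\nu$.

Integrands are real valued and infinitely differentiable on $[0,1]^d\setminus\{z\}$. The value $f(z)$ is an arbitrary finite number, which we take to be $0$ in formulas like (5). We write $B_z(f)$ for the least $B$ such that (3) holds for all $k$, all real unit $v$, and all $x\ne z$ in the cube. Our class is

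$$\mathcal F=\{f\mid B_z(f)\le1\text{ for some }z\in Z\}.$$

A *method* draws a random seed and evaluates $f$ at nodes $x_1,\dots,x_n\in[0,1]^d$. Each node is a measurable function of the seed and the earlier values. The estimate $\hat I$ is a measurable function of the seed and all $n$ values. A method is deterministic if it ignores the seed, and nonadaptive if its nodes depend only on the seed. Let

$$e_n=\inf_{\hat I}\ \sup_{f\in\mathcal F}E|\hat I(f)-I(f)|.$$

Restricting the infimum to deterministic methods gives $e_n^{\rm det}$, and restricting it to nonadaptive methods gives $e_n^{\rm non}$.

We use the following averaging principle. Fix $B_1,\varepsilon,p>0$. Suppose that for each method of a given type there are a point $z\in Z$ and a random $f$, independent of the seed, with

$$\Pr\bigl(B_z(f)\le B_1\text{ and }|\hat I(f)-I(f)|\ge\varepsilon\bigr)\ge p. \tag{6}$$

Then the minimal error for that type is at least $p\varepsilon/B_1$. To see this for a method $\hat I$, apply (6) to the method $f\mapsto B_1\hat I(f/B_1)$.

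We also need a basic rule $U_N$ on a cube $Q$ of side $1$. Let $k_0=2d^2$ and $\xi\in[0,1]^d$, and split $Q$ into $N^d$ equal cells. In each cell use the product interpolatory rule whose nodes have relative positions $(l+\xi^{(j)})/k_0$, $0\le l<k_0$, in coordinate $j$. It is exact on each cell for polynomials of degree below $k_0$. Its weights are $O(N^{-d})$ uniformly in $\xi$. For uniformly distributed $\xi$, the nodes are uniform on small cubes that tile $Q$, and so

$$E|U_Ng|\le C\int_Q|g|. \tag{7}$$

## 5 Analytic Point Singularities

### 5.1 Growth conditions

Suppose that $B_z(f)\le1$, and let $L_0=ed/\rho$. Polarization bounds a mixed derivative of order $k$ by $k^k/k!\le e^k$ times the largest directional derivative of that order. Since $|\nu|!\le d^{|\nu|}\nu!$, we get

$$|\partial^\nu f(x)|\le\nu!\,L_0^{|\nu|}\|x-z\|^{-A-|\nu|}. \tag{8}$$

In particular every $f\in\mathcal F$ satisfies (1).

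Put $c_0=1/(6L_0)$. The Taylor series at $x$ converges within distance $3c_0\|x-z\|$ of $x$, and it represents $f$ at the points of the cube within that distance. If two complex balls with radii of the form $c_0\|x-z\|$ meet, then the smaller lies in the triple of the larger, so their series agree. Thus $f$ has a holomorphic extension to the union of these balls, with

$$|f(w)|\le2^d\|x-z\|^{-A}\quad\text{for }\|w-x\|<c_0\|x-z\|. \tag{9}$$

**Lemma 1.** *Let $x\ne z$ be real, $s=\|x-z\|$, and $v$ a real unit vector. Then $t\mapsto\|x+tv-z\|$ has a holomorphic continuation $\lambda$ to $|t|<\rho s$, with $|\lambda|\ge(1-\rho)s$ and $|\arg\lambda|\le\theta$. Consequently $\|x-z\|^{-A}$ and all of the spikes $b_{z,r}$ satisfy (3) with $B=(1-\rho)^{-A}$.*

**Proof:** If $\phi$ is the angle between $v$ and $x-z$, then

$$\lambda(t)=s\,(1+te^{i\phi}/s)^{1/2}(1+te^{-i\phi}/s)^{1/2}.$$

Each of $1+te^{\pm i\phi}/s$ has modulus at least $1-\rho$ and argument in $[-\theta,\theta]$. This proves the first claim. Since $\kappa\theta=\pi/2$, we have $\operatorname{Re}\lambda^\kappa\ge0$. The second claim now follows from Cauchy's estimate. $\square$

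### 5.2 Deterministic or nonadaptive methods

Let $N$ be the least positive integer with $D=(2N+1)^d\ge3n/\mathrm{Vol}(Z)$. Let $V$ be the space of real trigonometric polynomials of period $1$ with frequencies in $\{-N,\dots,N\}^d$, normed by $\|p\|_V^2=D\,I(p^2)$. The Cauchy–Schwarz inequality for the Fourier coefficients gives

$$|\partial^\nu p(x)|\le(2\pi N)^{|\nu|}\|p\|_V,\qquad x\in\mathbb R^d. \tag{10}$$

For a constant $M\ge1$ define

$$h_z(x)=\|x-z\|^{-A}e^{-MN\|x-z\|},\qquad W_z(p)=\sum_\nu(4\pi N)^{-|\nu|}|\partial^\nu p(z)|.$$

**Lemma 2.** *The constant $M$ can be chosen so that $B_z(ph_z)\le(1-\rho)^{-A}W_z(p)$ for all $p\in V$ and $z\in Z$, and so that the following holds. If $X$ has at most $n$ points, then for at least half of $Z$ by volume there is $p\in V$ with $\|p\|_V=1$, $p=0$ on $X$, and $I(ph_z)\ge cn^{-\alpha}$.*

**Proof:** Taylor expansion at $z$ gives $|p(w)|\le W_z(p)\exp(4\pi\sqrt d\,N\|w-z\|)$. On the disc in Lemma 1 we have $\|x+tv-z\|\le2s$ and $\operatorname{Re}\lambda\ge(1-\rho)s\cos\theta$. Cauchy's estimate proves the first claim once $M(1-\rho)\cos\theta\ge8\pi\sqrt d$.

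Let $S(z)$ be the maximum of $p(z)^2$ over unit vectors $p\in V$ that vanish on $X$. It is the sum of squares of an orthonormal basis of that subspace, so $I(S)\ge1-n/D$. Also $S\le1$ by (10). Hence $\{S<1/4\}$ has volume at most $4n/(3D)<\mathrm{Vol}(Z)/2$. For every other $z\in Z$ choose $p$ with $p(z)\ge1/2$. By (10),

$$I(ph_z)\ge\tfrac12I(h_z)-2\pi\sqrt d\,N\int_{[0,1]^d}\|x-z\|h_z(x)\,dx\ge(MN)^{A-d}(c-C/M),$$

where $c$ and $C$ do not depend on $M$. Take $M$ large. $\square$

**Theorem 1.** *With the parameters fixed in Section 4, both $e_n^{\rm det}$ and $e_n^{\rm non}$ lie between $cn^{-\alpha}$ and $Cn^{-\alpha}$ for all $n\ge1$. The upper bound is attained by a method that is deterministic and nonadaptive.*

**Proof:** For the upper bound, take a grid size $N'$ of order $n^{1/d}$ and a fixed $\xi$. Apply $U_{N'}$ to $f$ with its values clipped to $[-N'^A,N'^A]$. The boundedly many cells within $1/N'$ of $z$ contribute $O(N'^{A-d})$. On a cell at distance $s\ge1/N'$ nothing is clipped, and Taylor's theorem bounds the error by $CN'^{-d-k_0}s^{-A-k_0}$. These terms sum to $O(N'^{A-d})$ because $A+k_0>d$. For bounded $n$ the estimate $0$ suffices.

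Given a deterministic method, let $X$ be the nodes it uses for $f=0$. Take $z$ and $p$ from Lemma 2. The method returns the same answer for $ph_z$ and $-ph_z$, and $W_z(p)\le2^d$ by (10). This proves the lower bound for $e_n^{\rm det}$.

Given a nonadaptive method, Fubini's theorem supplies one $z\in Z$ for which the random node set $X$ admits such a $p$ with probability at least $1/2$. Let $f=Gh_z$, where $G$ is a standard Gaussian vector in $V$. Condition on a seed for which $p$ exists. The component of $G$ along $p$ is standard normal, is independent of the other components, and does not affect the data. So the error is at least $I(ph_z)/2$ with conditional probability at least $1/2$.

Therefore the error is at least $cn^{-\alpha}$ with probability at least $1/4$. By (10), $EW_z(G)\le2^d$, so $B_z(f)>2^{d+3}(1-\rho)^{-A}$ has probability at most $1/8$. Now (6) applies with probability $1/8$. $\square$

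### 5.3 A lower bound for all methods

Let $\Omega_k$ be the open ball of radius $3k\sqrt d$ about $0$ in $\mathbb C^d$. For a set $X\subset[0,1]^d$ of $n$ points define

$$\Psi_X(w)=\sup\bigl\{|F(w)|^2\bigm|F\text{ holomorphic on }\Omega_3,\ \|F\|_{L^2(\Omega_3)}\le1,\ F=0\text{ on }X\bigr\}.$$

This is small where values on $X$ predict a holomorphic function well. It is the sum of the squared moduli of an orthonormal basis for the functions vanishing on $X$, so $\log\Psi_X$ is plurisubharmonic. Cauchy's estimates give

$$\Psi_X(w)\le C\|w-x\|^2,\qquad w\in\Omega_2,\ x\in X. \tag{11}$$

For $0<s\le1$, an integer $m\ge1$ and $x\in[0,1]^d$, consider the $m$ complex shells

$$\{w\in\mathbb C^d\mid(k-\tfrac12)s/m\le\|w-x\|\le ks/m\},\qquad k=1,\dots,m. \tag{12}$$

We call $x$ *$(s,m)$-blocked* if each shell contains a point where $\Psi_X\le e^{-\Lambda m/s}$. The constant $\Lambda$ comes from the next lemma, which applies however the nodes are arranged.

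**Lemma 3.** *There are constants $L,\Lambda\ge1$, depending only on $d$, such that any set of $(s,m)$-blocked points with mutual distances at least $Ls$ has at most $n/m$ members.*

**Proof:** Suppose that $y_1,y_2,\dots$ are more than $n/m$ such points. Choose $w_{ik}$ in the $k$th shell about $y_i$, with $\Psi_X(w_{ik})\le e^{-\Lambda m/s}$. Using the Hermitian product that is linear in its first argument, define entire functions

$$F_{ik}(w)=\psi\Bigl(\frac{w-w_{ik}}s\Bigr)^{(d+2)m}\prod_{l\ne k}\frac{\langle w-w_{il},\,w_{ik}-w_{il}\rangle}{\|w_{ik}-w_{il}\|^2},\qquad\psi(w)=\prod_{j=1}^d\frac{\sin w^{(j)}}{w^{(j)}}.$$

Then $F_{ik}(w_{il})$ is $1$ for $l=k$ and $0$ otherwise.

We have $\|w_{ik}-w_{il}\|\ge|k-l|s/(2m)$ and $(k-1)!\,(m-k)!\ge2^{1-m}(m-1)!$. The product over $l$ therefore has modulus at most $(4e)^m(1+\|w-y_i\|/s)^m$. Also $|\psi(w)|\le2^de^{\sqrt d\|\operatorname{Im}w\|}/(1+\|w\|)$. Since $\|w_{ik}-y_i\|\le s$, these bounds combine to give

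$$|F_{ik}(w)|\le e^{C_1m(1+\|\operatorname{Im}w\|/s)}\,(1+\|w-y_i\|/s)^{-(d+1)m}, \tag{13}$$

where $C_1$ depends only on $d$. At any of the points $w_{i'l}$ it follows that

$$\sum_{i\ne i'}\sum_k|F_{ik}(w_{i'l})|\le me^{2C_1m}L^{-(d+1)m}\sum_{i\ne i'}\Bigl(\frac{\|y_i-y_{i'}\|}{Ls}\Bigr)^{-d-1}.$$

The last sum is bounded in terms of $d$, because the points $y_i/(Ls)$ are $1$-separated in $\mathbb R^d$. Fix $L$ so large that the right side is at most $1/2$ for every $m\ge1$.

There are more than $n$ functions $F_{ik}$. So some $F=\sum a_{ik}F_{ik}$ with $\max|a_{ik}|=1$ vanishes on $X$. If $|a_{i'l}|=1$, then $|F(w_{i'l})|\ge1/2$. The sum has at most $Cms^{-d}$ terms, so (13) gives $\|F\|_{L^2(\Omega_3)}\le e^{C_2m/s}$, with $C_2$ depending only on $d$. Hence $\Psi_X(w_{i'l})\ge\frac14e^{-2C_2m/s}$. This is a contradiction for $\Lambda=2C_2+2$. $\square$

We will use Theorem 4.4.2 of Hörmander (1990) in the following form. Let $\varphi$ be plurisubharmonic on a ball $\Omega\subset\mathbb C^d$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int_\Omega|g|^2e^{-\varphi}<\infty$. Then $\bar\partial h=g$ has a solution with

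$$\int_\Omega|h|^2e^{-\varphi}(1+\|w\|^2)^{-2}\le\int_\Omega|g|^2e^{-\varphi}. \tag{14}$$

Let $\mathcal H$ be the real Hilbert space of holomorphic functions in $L^2(\Omega_2)$ that are real at real points. For $n\ge2$, put $\bar n=n\log n$ if $(d-1)\tau=1$, and $\bar n=n$ otherwise.

**Lemma 4.** *There is a constant $c>0$ such that the following holds for all large $n$, with $r=c\,\bar n^{-\beta/(d-A)}$. For every set $X\subset[0,1]^d$ of $n$ points, and for at least half of the points $z\in Z$ by volume, some $u\in\mathcal H$ agrees with $b_{z,r}$ on $X$ and has $\|u\|_{\mathcal H}\le\exp(-n^{1/d})$.*

**Proof:** Let $M=2d\Lambda+4$. For a small constant $c_1\le1/2$, set

$$\sigma=c_1\bar n^{-1/\min(d,1+\kappa)},\qquad r^\kappa=\sigma^{1+\kappa}/M.$$

Then $r$ has the stated form, because $(1+\tau)/\min(d,1+\kappa)=\beta/(d-A)$. For $j\ge0$ let

$$s_j=2^j\sigma,\qquad m_j=\lceil2^{j(1+\kappa)}\rceil,\qquad t_j=2^{j\kappa}/\sigma.$$

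These satisfy $m_j/s_j\le2t_j$ and $(s_j/r)^\kappa=Mt_j$.

Put $q(w)=\sum_l(w^{(l)}-z^{(l)})^2$. The spike extends holomorphically to $\{\operatorname{Re}q>0\}$ as $b=q^{-A/2}\exp(-q^{\kappa/2}/r^\kappa)$. For real $x\ne z$ and $\|w-x\|\le\gamma\|x-z\|$ with $\gamma\le1$, the ratio $q(w)/\|x-z\|^2$ is within $3\gamma$ of $1$. Fix $\gamma\le1/(2\sqrt d)$ so small that on these balls

$$\operatorname{Re}q\ge\tfrac12\|x-z\|^2,\qquad\operatorname{Re}q^{\kappa/2}\ge\tfrac12\|x-z\|^\kappa. \tag{15}$$

Say that a node $x\in X$ has level $j$ if $s_j\le\gamma\|x-z\|<2s_j$. This forces $s_j\le1/2$. Call $z$ *good* if every node has a level $j\ge0$ and is not $(s_j,m_j)$-blocked for that $j$.

We first bound the volume of the $z$ that are not good. Those within $\sigma/\gamma$ of a node have volume at most $Cn\sigma^d$. By Lemma 3, the $(s_j,m_j)$-blocked nodes are covered by at most $n/m_j$ balls of radius $Ls_j$. The $z$ within $2s_j/\gamma$ of these nodes have volume at most $Cns_j^d/m_j$. The total is at most

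$$Cn\sigma^d\sum_{j\ge0,\ s_j\le1}2^{j(d-1-\kappa)}\le\begin{cases}Cn\sigma^d,&\kappa>d-1,\\ Cn\sigma^d\log(2/\sigma),&\kappa=d-1,\\ Cn\sigma^{1+\kappa},&\kappa<d-1.\end{cases}$$

For small enough $c_1$ this is at most $\mathrm{Vol}(Z)/2$.

Now let $z$ be good. About a node $x$ of level $j$, one of the shells (12) for $(s_j,m_j)$ has $\Psi_X>e^{-2\Lambda t_j}$ throughout. Choose a smooth $\chi_x:\mathbb C^d\to[0,1]$ that is $1$ on the ball enclosed by that shell, is $0$ beyond the shell, and has $|\bar\partial\chi_x|\le Ct_j$. By (15),

$$|b|\le C\sigma^{-A}e^{-Mt_j/2}\quad\text{on the support of }\chi_x.$$

Let $\chi=1-\prod_{x\in X}(1-\chi_x)$. Then $\chi b$, extended by zero, is smooth on $\mathbb C^d$ and equals $b$ near every node. Moreover $|\bar\partial\chi|\le\sum_x|\bar\partial\chi_x|$. Since $M/2-d\Lambda=2$ and $t_j\ge1/\sigma$, both $|\chi b|$ and $|\bar\partial(\chi b)|\,\Psi_X^{-d/2}$ are bounded by

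$$\varepsilon_n=Cn\sigma^{-A}e^{-1/\sigma}.$$

Apply (14) on $\Omega_2$ with $\varphi=d\log\Psi_X$ and $g=\bar\partial(\chi b)$. We obtain $h$ such that $u=\chi b-h$ is holomorphic and $\int_{\Omega_2}|h|^2\Psi_X^{-d}\le C\varepsilon_n^2$.

Near a node $x$ the function $h$ is holomorphic. By (11) the weight there is at least $c\|w-x\|^{-2d}$, which is not locally integrable in $\mathbb C^d$. Hence $h(x)=0$, and so $u=b$ on $X$. As $\Psi_X$ is bounded on $\Omega_2$, we also have $\|u\|_{L^2(\Omega_2)}\le C\varepsilon_n$. This is at most $\exp(-n^{1/d})$ for large $n$, because $1/\sigma\ge2n^{1/d}$. Finally, replace $u(w)$ by $(u(w)+\overline{u(\bar w)})/2$ to get an element of $\mathcal H$. $\square$

**Theorem 2.** *With the parameters fixed in Section 4, and for all $n\ge2$,*

$$e_n\ge\begin{cases}c\,n^{-\beta},&(d-1)\tau\ne1,\\ c\,(n\log n)^{-\beta},&(d-1)\tau=1.\end{cases}$$

**Proof:** Since $e_n$ is nonincreasing, we may take $n$ large. The normalized monomials $\phi_\nu$ form an orthonormal basis of $\mathcal H$. Let $G=\sum_\nu\xi_\nu\phi_\nu$ with independent standard normal $\xi_\nu$. The $\phi_\nu$ are uniformly bounded on $\Omega_{3/2}$, so by homogeneity they are $O((2/3)^{|\nu|})$ on $\Omega_1$. Thus $E\sup_{\Omega_1}|G|<\infty$.

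Cauchy's estimate gives $B_z(G)\le d^{A/2}\sup_{\Omega_1}|G|$. Together with Lemma 1, this yields a constant $B_1$ such that

$$\Pr\bigl(B_z(G\pm b_{z,r})>B_1\bigr)\le1/180\quad\text{for all }z\text{ and }r. \tag{16}$$

Fix a method. We may assume that its $n$ nodes are distinct, since a repeated node can be replaced by a new one whose value is ignored. Take $r$ from Lemma 4 and write $b=b_{z,r}$. For a node set $X$, let $u_X$ be the element of $\mathcal H$ of least norm that agrees with $b$ on $X$.

When the method is run on $G$, the distribution of its nodes does not involve $z$. By Lemma 4 and Fubini's theorem we can fix $z\in Z$ so that the event

$$\mathcal G=\{\|u_X\|_{\mathcal H}\le\exp(-n^{1/d})\}$$

has probability at least $1/2$ in that run.

Now run the method on $G+\iota b$, for $\iota\in\{-1,0,1\}$. The seed and the data $y\in\mathbb R^n$ determine $X$. Let $\Sigma$ be the covariance matrix of $G$ at the fixed nodes $X$. It is nonsingular because $\mathcal H$ contains all real polynomials. Let $b_X$ be the vector of values of $b$ on $X$, so that $\|u_X\|_{\mathcal H}^2=b_X^{\mathsf T}\Sigma^{-1}b_X$.

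Conditioning on one observation at a time shows that the usual Gaussian formulas hold as if $X$ had been fixed in advance; see Traub, Wasilkowski & Woźniakowski (1988). Given the seed, the density $p_\iota(y)$ of the data is the $N(\iota b_X,\Sigma)$ density at $y$. Hence

$$\sqrt{p_1p_{-1}}=p_0\exp(-\|u_X\|_{\mathcal H}^2/2). \tag{17}$$

Given the seed and $y$, the integral is normal with mean $\mu+\iota I(b-u_X)$, where $\mu$ does not depend on $\iota$.

We have $I(b)\ge cr^{d-A}$ and $|I(u_X)|\le C\|u_X\|_{\mathcal H}$. So on $\mathcal G$ the means for $\iota=1$ and $\iota=-1$ differ by at least $I(b)$, once $n$ is large. The estimate is then at least $I(b)/2$ from one of them. For that sign, symmetry makes the error at least $I(b)/2$ with conditional probability at least $1/2$. Integrating over seeds and data, and using the Cauchy–Schwarz inequality and (17), we find

$$\sum_{\iota=\pm1}\Pr\nolimits_\iota\bigl(|\hat I-I|\ge I(b)/2\bigr)\ge\frac12\int_{\mathcal G}\min(p_1,p_{-1})\ge\frac14\Bigl(\int_{\mathcal G}\sqrt{p_1p_{-1}}\Bigr)^2\ge\frac1{16e}.$$

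One of the two probabilities therefore exceeds $1/90$. By (16), condition (6) holds with $p=1/180$ and $\varepsilon=I(b)/2\ge c\,\bar n^{-\beta}$. $\square$

### 5.4 Propagation of smallness

To match Theorem 2 we need to know that a singularity with a faint trace has a small integral. The next lemma spreads a small bound over a region of comparable size. The one after it carries the bound inward toward $z$, with the exact exponent $\kappa$.

**Lemma 5.** *Let $a>0$ and $D\ge1$, and let $\Gamma\subset\mathbb R^d$ be connected with diameter at most $Da$. Let $g$ be holomorphic with $|g|\le1$ on $\mathcal N(\Gamma,4a)$. Suppose that $|g|\le\varepsilon$ on a measurable set $\mathcal E\subseteq\mathcal N(\Gamma,a)\cap\mathbb R^d$ of volume at least $a^d/D$. Then $|g|\le C\varepsilon^\omega$ on $\mathcal N(\Gamma,a)$, where $C$ and $\omega>0$ depend only on $d$ and $D$.*

**Proof:** Take $a=1$ and $0<\varepsilon<1$. A grid of mesh $h\le1/(4\sqrt d)$ has a cell $S$ in which $\mathcal E$ occupies a fraction at least $c$, with $c$ independent of $h$. Let $y$ be the center of $S$, and let $S'$ be the complex ball of radius $\sqrt d\,h$ about $y$. The Taylor polynomial $p$ of $g$ at $y$, of degree below $k$, satisfies $|g-p|\le2(\sqrt d\,h)^k$ on $S'$.

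The Remez inequality of Brudnyi & Ganzburg (1973) bounds a real polynomial of degree at most $k$ on $S$ by $(4d\,\mathrm{Vol}(S)/\mathrm{Vol}(S\cap\mathcal E))^k$ times its largest modulus on $S\cap\mathcal E$. Bernstein's inequality says that a polynomial of degree at most $k$, bounded by $1$ on $[-1,1]$, has modulus at most $(2|\zeta|+1)^k$ at $\zeta\in\mathbb C$. Apply the first to the real and imaginary parts of $p$, and the second in each variable. This gives $\sup_{S'}|p|\le C_1^k\sup_{S\cap\mathcal E}|p|$, where $C_1\ge2$ is independent of $h$.

With $h=1/(2C_1\sqrt d)$ we get $|g|\le C_1^k\varepsilon+4\cdot2^{-k}$ on $S'$. The choice $k=\lfloor\log(1/\varepsilon)/(2\log C_1)\rfloor$ gives a bound $C\varepsilon^\omega$ there.

Hadamard's three circles theorem on complex lines carries such a bound, with a smaller $\omega$, from a ball of radius $h$ to the concentric ball of radius $3/2$. This applies whenever the center is within $2$ of $\Gamma$. The point $y$ is within $9/8$ of $\Gamma$. Since $\Gamma$ is connected and has diameter at most $D$, a bounded number of these steps reaches all of $\mathcal N(\Gamma,1)$. $\square$

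**Lemma 6.** *Suppose that $|\phi^{(k)}(t)|\le k!\,\rho^{-k}t^{-A-k}$ for $0<t\le1$ and all $k\ge0$, and that $|\phi|\le e^{-\mu}$ on $[1/4,1]$, where $\mu>0$. Then*

$$|\phi(t)|\le Ct^{-A}\exp(-c\mu t^\kappa),\qquad0<t\le1/4.$$

**Proof:** The Taylor series continue $\phi$ to the union of the discs $|\zeta-t|<\rho t$. Let $\zeta=|\zeta|e^{i\vartheta}$ with $|\vartheta|<\theta$ and $|\zeta|<\cos\vartheta$. Expand about $t=|\zeta|/\cos\vartheta$, for which $|\zeta-t|=t|\sin\vartheta|$. This gives

$$|\zeta^A\phi(\zeta)|\le\frac1{1-|\sin\vartheta|/\rho}\le\frac C{\cos(\kappa\vartheta)}.$$

Concavity of $\log\cos$ gives $\cos(\kappa\vartheta)\le\cos^\kappa\vartheta$. So in the variable $\xi=\zeta^\kappa$, the function $\Phi(\xi)=\zeta^A\phi(\zeta)$ is holomorphic on $|\xi-1/2|<1/2$, and there $|\Phi(\xi)|\le C|\xi|/\operatorname{Re}\xi$. On $[1/4,1)$ we have $|\Phi|\le e^{-\mu}$. Lemma 5 in one dimension gives $|\Phi|\le Ce^{-c\mu}$ for $|\xi-1/2|\le1/16$.

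For $0<t\le1/4$ put $\xi_0=t^\kappa$. Apply the three circles theorem to $\xi_0\Phi(\xi)/\xi$, with center $1/2$ and radii $1/16$, $1/2-\xi_0$ and $1/2-\xi_0/2$. On the outer circle this function is bounded by a constant, because $\operatorname{Re}\xi\ge\xi_0/2$. The inner circle receives an exponent of at least $\xi_0/\log8$. Thus $|\Phi(\xi_0)|\le Ce^{-c\mu\xi_0}$. $\square$

### 5.5 A method with exponent $\beta$

The method will test dyadic cubes and subdivide those that fail. For a dyadic cube $Q$ of side $h$, let $Q^*$ be the part of its concentric triple that lies in $[0,1]^d$.

We describe the tests after rescaling space by $1/h$ and multiplying $f$ by $h^A$. This preserves (3), (8) and (9). Now $Q$ has side $1$, and $Q^*$ is a box with sides between $1$ and $3$. The point $z$, which need not be in $Q^*$, is still at least $\delta$ from the boundary of the domain.

Let $\ell_0=\min(\delta,c_0/32)$. Call $T$ *regular* if it is holomorphic with $|T|\le2^d$ on $\mathcal N(Q^*,\ell_0)$, and put

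$$\Delta=\inf_{T\text{ regular}}\int_Q|f-T|.$$

Taking $T=0$ shows that $\Delta\le C$.

**Lemma 7.** *Let $T$ be regular, $0<\ell\le\ell_0$, $\mu>0$ and $M\ge1$. Suppose that $|f-T|\le M\ell^{-A}e^{-\mu}$ at all $x\in Q^*$ with $\|x-z\|\ge\ell/4$. Then*

$$\Delta\le CM\bigl(\ell^{-A}e^{-\mu}+\ell^{d-A}\mu^{-(d-A)\tau}\bigr).$$

**Proof:** The first term covers the points of $Q$ with $\|x-z\|\ge\ell/4$. If $Q$ has any other point, then the real ball of radius $\ell$ about $z$ lies in $Q^*$. For each unit $v$, condition (3) and Cauchy's estimate for $T$ show that Lemma 6 applies to

$$\phi(t)=\frac{\ell^A(f-T)(z+\ell tv)}{(1+2^d)M}.$$

In polar coordinates the remaining integral is at most $CM\ell^{d-A}\int_0^\infty t^{d-1-A}e^{-c\mu t^\kappa}dt$, which gives the second term. $\square$

Given a budget $m\ge1$, let $N=\lceil m^{1/d}\rceil$. We use two tests.

*The point test.* Interpolate $f$ on a product grid in $Q^*$ with $N$ distinct nodes per coordinate. Write the interpolant in Newton form as $P=\sum_{\nu\in\{0,\dots,N-1\}^d}f_\nu\pi_\nu$. Here the $f_\nu$ are divided differences, and $\pi_\nu$ is a product of $|\nu|$ factors, each a coordinate minus a node. The test requires $|f_\nu|\le8^{-|\nu|}$ for all $\nu$. It also requires $|f-P|\le2^{-N}$ at $m$ independent uniform points of $Q^*$.

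*The line test*, used when $d\ge2$. Write $Q^*=J\times Y$ with $J$ an interval. In each of the two end subintervals of $J$ of length $1/(8L_0)$, fix distinct nodes $t_0,\dots,t_{m-1}$. For either end, let $f_k(y)$ be the divided difference of $f(\cdot,y)$ at $t_0,\dots,t_k$. Draw independent uniform $y_i\in Y$ for $1\le i\le\sqrt m$. The test requires, at both ends, that

$$|f_k(y_i)|\le R^{-k-1}\quad\text{for }0\le k<m/i^2.$$

The constant $R\ge1$ is fixed in the next proof.

We say that $Q$ *passes* if it meets all applicable requirements. The tests use $O(m)$ function values.

**Lemma 8.** *There is a constant $K$ such that $Q$ always passes when $\operatorname{dist}(z,Q^*)\ge K$. Wherever $z$ is,*

$$\Pr(Q\text{ passes})\,\Delta\le Cm^{-\beta}. \tag{18}$$

**Proof:** We first show that the point test alone gives (18) with exponent $\alpha(1+\tau)$. We may assume that the requirements on $f_\nu$, which are not random, are met. Then $P$ is regular, because $|\pi_\nu|\le4^{|\nu|}$ on $\mathcal N(Q^*,1)$. Let $\eta$ be the volume of $\{x\in Q^*\mid|f-P|>2^{-N}\}$. The probability of passing is at most $\exp(-m\eta/3^d)$.

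Put $\ell=C_1\max(\eta,1/m)^{1/d}$ for a large constant $C_1\ge1$. If $\ell>\ell_0$, then either $m$ is bounded or $\eta\ge c$, and $\Delta\le C$ suffices.

Otherwise take $x\in Q^*$ with $\|x-z\|\ge\ell/4$, and let $a=c_0\ell/16$. By (9), $|f-P|\le C\ell^{-A}$ on $\mathcal N(\{x\},4a)$. The real ball of radius $a$ about $x$ meets $Q^*$ in volume at least $ca^d$, and $ca^d\ge2\eta$ if $C_1$ is large enough. So Lemma 5 gives $|f(x)-P(x)|\le C\ell^{-A}e^{-cN}$. Since $\ell^{-d}\le m\le N^d$, Lemma 7 yields

$$\Delta\le C\ell^{d-A}N^{-(d-A)\tau}\le C\max(\eta,1/m)^\alpha m^{-\alpha\tau}.$$

Multiplying by $\exp(-m\eta/3^d)$ gives at most $Cm^{-\alpha(1+\tau)}$. For $d=1$ this is (18).

Next we show that for $d\ge2$ the line test alone gives the exponent $\alpha d\tau=(d-A)\tau$. One of the two end slabs of $Q^*$ is at distance at least $1/4$ from $z$, and we work with that one. Let

$$Y_\mu=\{y\in Y\mid|f_k(y)|\le R^{-k-1}\text{ for all }k<\mu\}.$$

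Take the largest $\mu\in\{0,\dots,m\}$ with $\mathrm{Vol}(Y_\mu)\ge\mathrm{Vol}(Y)/2$. Each line with $i^2\le m/(\mu+1)$ meets its requirement only if $y_i\in Y_{\mu+1}$, which has probability below $1/2$. Therefore

$$\Pr(Q\text{ passes})\le2^{1-\sqrt{m/(\mu+1)}}.$$

It is then enough to prove that $\Delta\le C(\mu+1)^{-(d-A)\tau}$, and we may assume $\mu\ge1$.

By (9), $f$ is holomorphic and bounded within complex distance $c_0/4$ of the slab. A divided difference of order $k$ is an average of $k$th derivatives divided by $k!$. Cauchy's estimate therefore gives $|f_k|\le C(8/c_0)^k$ on $\mathcal N(Y,c_0/8)$. Lemma 5, in dimension $d-1$ with $\Gamma=Y$ and $\mathcal E=Y_\mu$, gives

$$|f_k|\le C(8/c_0)^kR^{-\omega(k+1)}\quad\text{on }\mathcal N(Y,c_0/32),\qquad k<\mu.$$

Neither $C$ nor $\omega$ depends on $R$. Fix $R$ so that the right side is at most $8^{-k}$ for all $k$. Then

$$T(t,y)=\sum_{k<\mu}f_k(y)\prod_{l<k}(t-t_l)$$

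is regular. On the real slab, the interpolation remainder formula and (8) give $|f-T|\le4^A2^{-\mu}$.

We carry this bound through $Q^*$. A point $x\in Q^*$ with $\|x-z\|\ge\ell_0/4$ has a coordinate that differs from that of $z$ by at least $\ell_0/(4\sqrt d)$. Move the other coordinates to those of a vertex of $Q^*$ farthest from $z$, and then move this one. Because $d\ge2$, the path stays at least $\ell_0/(4\sqrt d)$ from $z$. Join the center of the slab to the same vertex in the same way.

Apply Lemma 5 to the union of the two paths, with $a=c_0\ell_0/(16\sqrt d)$ and with $\mathcal E$ the real ball of radius $a$ about the center of the slab. It gives $|f(x)-T(x)|\le Ce^{-c\mu}$. Lemma 7 with $\ell=\ell_0$ now gives the required bound on $\Delta$, and (18) follows.

Finally suppose that $\operatorname{dist}(z,Q^*)\ge K$. By (8), every divided difference of total order $k$ in $Q^*$ has modulus at most $K^{-A}(L_0/K)^k$. For large $K$ this is at most $\min(R^{-k-1},2^{-d}12^{-k})$, so all requirements on divided differences hold. For $x\in Q^*$, append the coordinates of $x$ to the grid and use Newton's formula to get

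$$|f(x)-P(x)|\le2^{-d}\sum_{|\nu|\ge N}(3/12)^{|\nu|}\le2^{-N}.$$

Thus $Q$ passes. $\square$

**Theorem 3.** *With the parameters fixed in Section 4, $e_n\le Cn^{-\beta}$ for all $n\ge1$.*

**Proof:** It suffices to attain this error with $O(n)$ values, for $n\ge2$. Let $j_1=\lceil2\log_2n\rceil$ and $m_j=\lceil n2^{-j/2}\rceil$. Start with the unit cube. Test a cube of side $2^{-j}$, for $j<j_1$, with budget $m_j$. If it passes, integrate over it by $U_N$, with $N=\lceil m_j^{1/d}\rceil$ and an independent uniform $\xi$. If it fails, treat its $2^d$ children in the same way. Cubes of side $2^{-j_1}$ receive the estimate $0$.

Let $f\in\mathcal F$. By Lemma 8, only cubes within $C2^{-j}$ of $z$ can fail at level $j$. So the cubes visited at each level belong to a nonrandom family of bounded size. The number of function values is always $O(\sum_{j<j_1}m_j)=O(n)$. For other inputs we stop the method when that budget is exhausted.

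On a rescaled cube, $U_N$ integrates every regular $T$ with error at most $CN^{-k_0}\le Cm_j^{-2d}$. By (7), its expected error for $f$ is at most $C(\Delta+m_j^{-2d})$. This error is incurred only if the cube passes. Since $\beta<2(d-A)$, inequality (18) bounds the expected contribution of the cube by $C2^{-j(d-A)}m_j^{-\beta}$ in the original scale. Each cube of side $2^{-j_1}$ contributes at most $C2^{-j_1(d-A)}$. Hence

$$E|\hat I-I|\le Cn^{-\beta}\sum_{j\ge0}2^{-j(d-A-\beta/2)}+Cn^{-2(d-A)}\le Cn^{-\beta}.\qquad\square$$

Theorems 2 and 3 identify the exponent in every case, including $(d-1)\tau=1$.

**Corollary 1.** *For $d\ge1$, $0<A<d$, $0<\rho<1$ and $0<\delta<1/2$,*

$$\lim_{n\to\infty}\frac{\log(1/e_n)}{\log n}=\Bigl(1-\frac Ad\Bigr)\max\Bigl(1+\frac2\pi\arcsin\rho,\ \frac{2d}\pi\arcsin\rho\Bigr).$$

## 6 Discussion

Theorem 1 shows that the exponent in (2) does not come from slack in the Koksma–Hlawka inequality or from a shortage of derivatives. The lower bound applies to scrambled nets of any order and to medians of replicates. It also applies to importance sampling from any density chosen without knowledge of $f$ or $z$, and to every deterministic subdivision scheme based on point values.

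The gain from combining adaptation with randomization can be large. For $\rho=1/2$ we have $\tau=1/3$. If $d=12$ and $A=6$, the best deterministic rate and the best nonadaptive rate are both $n^{-1/2}$, while the best rate overall is $n^{-2}$. When $(d-1)\tau>1$, the optimal exponent is reached by a test that puts a fixed fraction of its points on one line. Such a design is very far from having low discrepancy.

Theorem 3 describes what exact function values can reveal, and we do not offer it as a practical algorithm. Its tests examine exponentially small quantities, and we have not controlled how its constants grow with $d$. All of our lower bounds are worst case bounds, in which the difficult integrand may change with $n$.

We have not closed the logarithmic gap at $(d-1)\tau=1$. It arises in Lemma 4, where every distance scale then contributes equally to our bound on the excluded values of $z$. Whether one set of nodes can really exploit all of those scales at once remains open.

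## References

Babuška, I. & Guo, B. Q. (1988), 'Regularity of the solution of elliptic problems with piecewise analytic data. Part I', *SIAM Journal on Mathematical Analysis* **19**, 172–203.

Bakhvalov, N. S. (1959), 'On the approximate calculation of multiple integrals', *Vestnik Moskovskogo Universiteta* **4**, 3–18. In Russian.

Basu, K. & Owen, A. B. (2018), Quasi-Monte Carlo for an integrand with a singularity along a diagonal in the square, *in* 'Contemporary Computational Mathematics', Springer, Cham. arXiv:1609.07444.

Bombieri, E. (1970), 'Algebraic values of meromorphic maps', *Inventiones Mathematicae* **10**, 267–287.

Brudnyi, Yu. A. & Ganzburg, M. I. (1973), 'On an extremal problem for polynomials in $n$ variables', *Mathematics of the USSR-Izvestiya* **7**, 345–356.

Haber, S. (1969), 'Stochastic quadrature formulas', *Mathematics of Computation* **23**, 751–764.

Heinrich, S. (2024), 'Randomized complexity of mean computation and the adaption problem', arXiv:2401.14100.

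Hörmander, L. (1990), *An Introduction to Complex Analysis in Several Variables*, 3rd edn, North-Holland, Amsterdam.

Krieg, D., Novak, E. & Ullrich, M. (2024), 'On the power of adaption and randomization', arXiv:2406.07108.

Le Cam, L. (1973), 'Convergence of estimates under dimensionality restrictions', *Annals of Statistics* **1**, 38–53.

Liu, Y. (2024), 'Randomized quasi-Monte Carlo and Owen's boundary growth condition: a spectral analysis', arXiv:2405.05181.

Owen, A. B. (2006), Quasi-Monte Carlo for integrands with point singularities at unknown locations, *in* H. Niederreiter & D. Talay, eds, 'Monte Carlo and Quasi-Monte Carlo Methods 2004', Springer, Berlin, pp. 403–417.

Petras, K. (2002), 'Self-validating integration and approximation of piecewise analytic functions', *Journal of Computational and Applied Mathematics* **145**, 345–359.

Plaskota, L. & Wasilkowski, G. W. (2005), 'Adaption allows efficient integration of functions with unknown singularities', *Numerische Mathematik* **102**, 123–144.

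Rubinfeld, R. & Sudan, M. (1996), 'Robust characterizations of polynomials with applications to program testing', *SIAM Journal on Computing* **25**, 252–271.

Schwab, C. (1994), 'Variable order composite quadrature of singular and nearly singular integrals', *Computing* **53**, 173–194.

Traub, J. F., Wasilkowski, G. W. & Woźniakowski, H. (1988), *Information-Based Complexity*, Academic Press, New York.

Vessella, S. (1999), 'A continuous dependence result in the analytic continuation problem', *Forum Mathematicum* **11**, 695–703.

Wasilkowski, G. W. & Gao, F. (1992), 'On the power of adaptive information for functions with singularities', *Mathematics of Computation* **58**, 285–304.
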